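\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}

\newtheorem{ethm}{Theorem}[section]
\newtheorem{ecor}[ethm]{Corollary}
\newtheorem{elem}[ethm]{Lemma}
\theoremstyle{definition}
\newtheorem{erem}[ethm]{Remark}
\newtheorem{exe}[ethm]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ent}{\mathbf{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\sl A Wasserstein remainder in the logarithmic Sobolev inequality for log-concave measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We add a remainder term to Gentil's modified logarithmic Sobolev inequality, for every log-concave probability density $\mu$ on $\dR^n$. A density with finite first moment and deficit $\delta$ is close to a mixture of translates of $\mu$ whose weights have Shannon entropy at most $34\delta$. Up to a universal factor, the squared Wasserstein distance is at most $C_P\,\delta\log(e+n/\delta)$, where $C_P$ is the Poincar\'e constant of $\mu$. If $\mu$ satisfies Talagrand's inequality with constant $C_T$, the bound can be replaced by $C_T\,\delta$, which is dimension-free and of optimal order. The deficit need not be small. We give applications to the $L^p$ Euclidean logarithmic Sobolev inequality and to the anisotropic isoperimetric inequality.

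\begin{center}{\bf R\'esum\'e}\end{center}

Nous ajoutons un terme de reste \`a l'in\'egalit\'e de Sobolev logarithmique modifi\'ee de Gentil, pour toute densit\'e log-concave $\mu$. Le d\'eficit d'une densit\'e de premier moment fini contr\^ole sa distance de Wasserstein \`a un m\'elange de translat\'ees de $\mu$, ainsi que l'entropie de ce m\'elange. Sous l'in\'egalit\'e de Talagrand, l'estimation ne d\'epend pas de la dimension. En g\'en\'eral, elle fait intervenir la constante de Poincar\'e et un facteur logarithmique.
\end{abstract}

\section{Introduction}

The Pr\'ekopa-Leindler inequality states that $\int w\geq(\int u)^{1-t}(\int v)^t$ whenever the nonnegative functions $u,v,w$ satisfy $w((1-t)x+ty)\geq u(x)^{1-t}v(y)^t$ on $\dR^n\times\dR^n$. Bobkov and Ledoux \cite{BL} obtained logarithmic Sobolev inequalities by letting $t$ tend to $0$, and Gentil \cite[Theorem 2.1]{Gen} brought their argument to the following form. Let $\phi$ be $\mathcal C^1$, strictly convex and superlinear, and suppose that $\mu=e^{-\phi}dx$ is a probability measure. Then, for smooth $g$ such that the integrals exist,
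\begin{equation}\label{gentil}
\Ent_\mu(e^g)\leq\int\left\{x\cdot\nabla g-\phi^*(\nabla\phi)+\phi^*(\nabla\phi-\nabla g)\right\}e^g\,d\mu ,
\end{equation}
where $\phi^*$ is the Legendre transform of $\phi$.

Normalize $g$ so that $\rho=e^{g-\phi}$ is a probability density. We have $\phi^*(\nabla\phi)=x\cdot\nabla\phi-\phi$ and $\int x\cdot\nabla\rho=-n$. Hence the difference between the two sides of \eqref{gentil} is the \emph{deficit}
\begin{equation}\label{deficit}
\delta_\phi(\rho)=\int\phi^*\Big(-\frac{\nabla\rho}{\rho}\Big)\rho\,dx-n-\int\rho\log\rho\,dx .
\end{equation}
It vanishes on the translates of $\mu$. The earlier improvements closest to ours are of three kinds.
\begin{itemize}
\item Bolley, Gentil and Guillin \cite[Corollary 1.3]{BGG} introduced a dilation parameter in \eqref{gentil}, which leads to dimensional refinements.
\item Several results compare $\rho$ in $L^1$ with a single extremal. Balogh and Krist\'aly \cite{BK} did so for log-concave functions in the $L^p$ Euclidean inequality. Figalli, van Hintum and Tiba \cite{FHT} and Machado and Ramos \cite{MR} proved $L^1$ stability for the Pr\'ekopa-Leindler inequality with one log-concave function. Their exponent and their dependence on $t$ are sharp, and the constant in \cite{MR} is $e^{O(n)}$. For the Gaussian measure there is a dimension-free bound in the Hellinger distance \cite{DEFFL}. These distances are bounded, so the estimates are informative only for small deficits.
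\item For the standard Gaussian measure $\gamma$, Eldan, Lehec and Shenfeld \cite{ELS} showed that the deficit does not control the Wasserstein distance $W_2$ to a single translate. They proposed to use mixtures of translates instead, and proved that the deficit is at least $W_2^3(\rho,\nu*\gamma)/(15\sqrt n)$ for some probability measure $\nu$. Their Question 7 asks whether it controls, up to a universal factor, both $W_2^2(\rho,\nu*\gamma)$ and the Shannon entropy $H(\nu)=-\sum_x\nu(\{x\})\log\nu(\{x\})$ of a discrete $\nu$.
\end{itemize}

We prove stability with respect to mixtures for \eqref{gentil} itself, with an arbitrary convex potential. Let $C_P$ and $C_T$ be the best constants in the Poincar\'e and Talagrand inequalities
$$
\mathbf{Var}_\mu(f)\leq C_P\int|\nabla f|^2d\mu,\qquad W_2^2(\eta,\mu)\leq C_T\,\KL(\eta|\mu),
$$
where $\KL$ is the relative entropy. The first constant is always finite \cite{Bob}, while the second may be infinite. If $\rho$ has a finite first moment and $0<\delta=\delta_\phi(\rho)<\infty$, we find a discrete probability measure $\nu$ such that
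\begin{equation}\label{intro}
H(\nu)\leq34\,\delta,\qquad W_2^2(\rho,\nu*\mu)\leq c\,\delta\,\min\Big\{C_T,\ C_P\log\Big(e+\frac n\delta\Big)\Big\}.
\end{equation}
Throughout, $c$ denotes a positive universal constant whose value may change.

Under tensor powers, the right-hand sides of \eqref{intro} grow linearly, as the deficit does. The estimate therefore stays informative when $\delta$ is a small multiple of $n$. For $\mu=\gamma$ it reduces to the bound asked for in \cite{ELS}. Our subject is the non-quadratic case, where the Gaussian formulas for the deficit do not apply and $\phi^*$ need not be smooth or finite. We do not know whether the logarithm in \eqref{intro} is necessary.

Section 2 has two subsections. The first contains the main theorem and its proof. The second writes it as a remainder in \eqref{gentil} and discusses its sharpness. Section 3 treats the Euclidean logarithmic Sobolev inequality, and Section 4 treats uniform measures on convex bodies.

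\section{Logarithmic Sobolev inequality with a remainder}

\subsection{The main theorem}

From now on $\phi:\dR^n\to(-\infty,+\infty]$ is any lower semicontinuous convex function with $\int e^{-\phi}dx=1$, and $\mu=e^{-\phi}dx$. We identify densities with measures. We write $h(\rho)=-\int\rho\log\rho$, and $h(X)$ for the entropy of the density of a random vector $X$. The mutual information is denoted by $I(\cdot\,;\cdot)$. For $r>0$ put
$$
\kappa(r)=\min\left\{C_T,\ 8\,C_P\log(e+n/r)\right\}.
$$
This function is positive and nonincreasing, and $r\kappa(r)\to0$ as $r\to0$.

If $\rho\in W^{1,1}(\dR^n)$ is a probability density with finite first moment, then $h(\rho)$ is finite and \eqref{deficit} is well defined in $(-\infty,+\infty]$. The \emph{Brenier map} from one density to another is the gradient of a convex function which pushes the first onto the second. It exists and is unique without moment assumptions, and it induces the only coupling with cyclically monotone support \cite{M95}. When the quadratic transport cost is finite, this coupling is optimal \cite[Theorem 5.10]{Vil}.

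\begin{ethm}\label{main}
Let $\rho\in W^{1,1}(\dR^n)$ be a probability density with finite first moment and finite deficit $\delta=\delta_\phi(\rho)$. Let $T$ be the Brenier map from $\rho$ to $\mu$. Then $\delta\geq0$, and $T$ is a translation if $\delta=0$.

If $\delta>0$, there is a Borel map $Q:\dR^n\to\dR^n$ with countable range such that the image $\nu$ of $\rho$ under $Q$ satisfies
\begin{gather}
H(\nu)\leq34\,\delta,\label{m1}\\
\int|x-Q(x)-T(x)|^2\rho(x)\,dx\leq46000\,\kappa(\delta)\,\delta,\label{m2}\\
W_2^2(\rho,\nu*\mu)\leq46000\,\kappa(\delta)\,\delta.\label{m3}
\end{gather}
\end{ethm}

Thus $T$ is close to a piecewise translation. To prove this, we observe the shift $x-T(x)$ through Gaussian noise, and show by a transport argument in $\dR^{2n}$ that the observation carries information of order at most $\delta$. We then quantize the shift.

Four lemmas are needed. The first is the transport proof of logarithmic Sobolev inequalities \cite{CE,AGK}, applied to a composition of two Brenier maps. Like the generalized geodesics of \cite[Chapter 9]{AGS}, it uses the fact that a product of two positive definite matrices has positive eigenvalues.

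\begin{elem}\label{two}
Let $m=e^{-U}$, $m_1$, $m_2$ be probability densities on $\dR^N$, where $U$ is smooth and $\Hess U\leq L\,\Id$ for some $L>0$. Let $T_1$ and $T_2$ be the Brenier maps from $m$ to $m_1$ and from $m_1$ to $m_2$, and let $\Phi=T_2\circ T_1$. Assume that $h(m)$ and $h(m_2)$ are finite, and that $|\Phi|$ and $\nabla U\cdot\Phi$ belong to $L^1(m)$. Then
$$
N+h(m_2)-h(m)\leq\int\nabla U\cdot\Phi\,dm .
$$
\end{elem}

\begin{proof}
By Alexandrov's theorem \cite[Theorem 14.25]{Vil}, the subdifferential of a convex function has a first order expansion at almost every point of its domain. By McCann's change of variables theorem \cite[Section 4]{M97}, we have $m=m_1(T_1)\det DT_1$ $m$-almost everywhere, and $m_1=m_2(T_2)\det DT_2$ $m_1$-almost everywhere.

Hence there is a Borel set $\Sigma$ of full measure such that the restriction of $\Phi$ to $\Sigma$ is differentiable, $D\Phi=DT_2(T_1)\,DT_1$ is a product of two positive definite matrices, and $\det D\Phi=m/m_2(\Phi)$. In particular $\log\det D\Phi\in L^1(m)$, with integral $h(m_2)-h(m)$.

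For $t>0$ the map $\Phi_t=\mathrm{id}+t\Phi$ is injective on $\Sigma$. Indeed, suppose that $\Phi_t(\xi)=\Phi_t(\xi')$, and put $\zeta=T_1(\xi)$ and $\zeta'=T_1(\xi')$. Then
$$
(\xi-\xi')\cdot(\zeta-\zeta')+t\,(T_2(\zeta)-T_2(\zeta'))\cdot(\zeta-\zeta')=0 .
$$
Both terms are nonnegative, so the first vanishes. This makes $\zeta$ a subgradient at $\xi'$ of the potential of $T_1$. Therefore $\zeta=\zeta'$, and then $\xi=\xi'$.

The area formula now gives $\int_\Sigma m(\Phi_t)\det D\Phi_t\leq1$. Every eigenvalue $\lambda$ of $D\Phi$ satisfies $1+t\lambda\geq(1+t)\lambda^{t/(1+t)}$. Also $U(\Phi_t)\leq U+t\nabla U\cdot\Phi+Lt^2|\Phi|^2/2$. It follows that
$$
\int\frac{e^{t\ell_t-Lt^2|\Phi|^2/2}-1}{t}\,dm\leq0,\qquad
\ell_t=N\frac{\log(1+t)}t+\frac{\log\det D\Phi}{1+t}-\nabla U\cdot\Phi .
$$
For $b\in\dR$ and $u\geq0$ we have $e^{b-u}-1\geq\max\{b-u,-1\}\geq-|b|-\sqrt u$. The integrand is thus at least $-|\ell_t|-\sqrt L|\Phi|$, which has an integrable lower bound independent of $t$. Fatou's lemma, as $t\to0$, gives the result.
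\end{proof}

For a random vector $S$ in $\dR^n$ with law $\eta$, define
$$
k(w,w')=e^{-|w-w'|^2/8},\qquad a(w)=\int k(w,w')\,d\eta(w'),\qquad R(S)=-\E\log a(S)\geq0 .
$$
Part (i) of the next lemma is a case of a bound of Haussler and Opper \cite{HO}, whose proof we recall. Part (ii) replaces the Cauchy-Schwarz inequality, which would cost a factor $\sqrt n$.

\begin{elem}\label{channel}
Let $\E|S|<\infty$, let $G$ be a standard Gaussian vector independent of $S$, and let $Y=S+G$.
\begin{itemize}
\item[(i)] We have $R(S)\leq I(S;Y)<\infty$.
\item[(ii)] If $\Delta$ is a square integrable random vector such that $Y+\Delta$ has the same law as $Y$, then
$$
\E[G\cdot\Delta]\leq\tfrac12R(S)+5\,\E|\Delta|^2 .
$$
\end{itemize}
\end{elem}

\begin{proof}
In integrals with respect to $d\eta(w)$ we write $u=w-S$.

(i) The vector $Y$ has a bounded density and a finite first moment, so $I(S;Y)=h(Y)-h(G)$ is finite. Let $p_w$ be the density of $w+G$, and put $F(w)=p_w(Y)/p_S(Y)=e^{G\cdot u-|u|^2/2}$. Then $I(S;Y)=-\E\log\int F\,d\eta$. By Fubini's theorem,
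$$
\E\,\frac{\int F\,d\eta}{\int\sqrt F\,d\eta}
=\iint\frac{\sqrt{p_s(y)}\,\int p_w(y)\,d\eta(w)}{\int\sqrt{p_w(y)}\,d\eta(w)}\,d\eta(s)\,dy=1 .
$$
Moreover $\E[\sqrt{F(w)}\,|\,S]=k(S,w)$. Two applications of Jensen's inequality give
$$
\E\log\int F\,d\eta\leq\E\log\int\sqrt F\,d\eta\leq\E\log a(S).
$$

(ii) Let $f=-4\log a\geq0$, and consider the random convex function
$$
\Lambda(v)=\frac{|v|^2}2-f(S+v)=4\log\int\exp\Big(\frac{v\cdot u}4-\frac{|u|^2}8\Big)d\eta(w).
$$
Jensen's inequality, conditionally on $S$, gives $\E\Lambda(G)\geq\E\Lambda(0)=-4R(S)$. In particular $f(Y)$ is integrable. The equality $\E f(Y+\Delta)=\E f(Y)$ and the convexity of $\Lambda$ yield
$$
\E[G\cdot\Delta]+\tfrac12\E|\Delta|^2=\E[\Lambda(G+\Delta)-\Lambda(G)]\leq\tfrac18\,\E[\Lambda(G+8\Delta)-\Lambda(G)] .
$$
Since $v\cdot u\leq\frac23|v|^2+\frac38|u|^2$, we have for every $v$
$$
\Lambda(G+v)\leq\frac23|v|^2+4\log\int\exp\Big(\frac{G\cdot u}4-\frac{|u|^2}{32}\Big)d\eta(w).
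$$
The last integral has expectation $1$, so its logarithm has nonpositive expectation. We conclude that $\E[G\cdot\Delta]\leq(\frac{16}3-\frac12)\E|\Delta|^2+\frac12R(S)$.
\end{proof}

The third lemma uses random coding by rejection sampling, as in \cite{HJMR}. One extra code word removes the usual additive error, which matters when $R(S)$ is small.

\begin{elem}\label{quant}
If $R=R(S)<\infty$, there is a Borel map $\pi:\dR^n\to\dR^n$ with countable range such that
$$
H(\pi(S))+\tfrac1{16}\E|S-\pi(S)|^2\leq\tfrac{17}2R .
$$
\end{elem}

\begin{proof}
If $R=0$ then $S$ is constant, so assume $R>0$. Write $r=-\log a$. Since $\E[1-a(S)]\leq R$, we may choose $w_0$ with $1-a(w_0)\leq R$. Put
$$
\lambda=\max\{0,\log(1/R)\},\qquad d(w)=\min\{|w-w_0|^2/16,\ \lambda\}.
$$

We claim that $\E\,d(S)\leq4R$. This is clear if $R\geq1$. If $R<1$, the inequality $k(w,w')k(w',w_0)\leq e^{-|w-w_0|^2/16}$ gives
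$$
a(w)\leq e^{-|w-w_0|^2/16}+1-a(w_0)\leq2e^{-d(w)} .
$$
Thus $d\leq r+\log2$, and so $d(w)\leq2r(w)$ when $d(w)\geq2\log2$. At the other points, $d(w)\leq2(1-e^{-d(w)})\leq2(1-k(w,w_0))$. Integrating the sum of these two bounds proves the claim.

Draw $w_1,w_2,\dots$ independently with law $\eta$. Set $\ell(0)=0$ and $\ell(j)=\lambda+2\log j$ for $j\geq1$. Then
\begin{equation}\label{code}
\min_{j\geq0}\Big\{\ell(j)+\frac{|w-w_j|^2}{16}\Big\}\leq d(w)+\min_{j\geq1}\Big\{2\log j+\frac{|w-w_j|^2}{16}\Big\}.
\end{equation}
Fix $w$, accept each index $j\geq1$ independently with probability $k(w,w_j)$, and let $N$ be the first accepted index. It is geometric with mean $1/a(w)$, so $\E\log N\leq r(w)$. The law of $w_N$ is $k(w,\cdot)\eta/a(w)$. Its relative entropy with respect to $\eta$ equals $r(w)-\E|w-w_N|^2/8$ and is nonnegative. Hence the last minimum in \eqref{code} has expectation at most $\frac52r(w)$.

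We can therefore fix $(w_j)$ so that the left-hand side of \eqref{code} has $\eta$-integral at most $\frac{13}2R$. Let $j(w)$ be the smallest minimizer on that side, and let $\pi(w)=w_{j(w)}$. By Gibbs' inequality and $e^{-\lambda}\leq R$,
$$
H(\pi(S))\leq\E\,\ell(j(S))+\log\sum_{j\geq0}e^{-\ell(j)}\leq\E\,\ell(j(S))+2R .
$$
Adding $\frac1{16}\E|S-\pi(S)|^2$ finishes the proof.
\end{proof}

The last lemma bounds the cost of making a vector of law $\mu$ independent of another one. Its proof combines an argument of Otto and Villani \cite{OV} with the $L^2$ method for log-concave measures, for which see \cite{BaK}.

\begin{elem}\label{dec}
Let $(Z,Y)$ be a pair of random vectors such that $Z$ has law $\mu$, and let $r>0$. On an enlarged probability space there is a vector $\widetilde Z$ of law $\mu$, independent of $Y$, such that
$$
\E|Z-\widetilde Z|^2\leq\kappa(r)\max\{I(Z;Y),r\}.
$$
\end{elem}

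\begin{proof}
Let $\mu_Y$ be the conditional law of $Z$ given $Y$. We may assume that $I=I(Z;Y)=\E\,\KL(\mu_Y|\mu)$ is finite. By a measurable choice of optimal couplings \cite[Corollary 5.22]{Vil}, it suffices to bound $\E W_2^2(\mu_Y,\mu)$. The bound $C_TI$ is immediate. We shall prove that for all $t>0$
\begin{equation}\label{avg}
\E W_2^2(\mu_Y,\mu)\leq2tI+4C_P\,n\,e^{-t/(2C_P)} .
\end{equation}
The choice $t=2C_P\log(1+n/r)$ then gives the lemma.

\emph{Smoothing.} Add to $Z$ an independent Gaussian vector of covariance $\e\,\Id$. This does not increase $I$ and increases $C_P$ by at most $\e$. It changes the square root of the left-hand side of \eqref{avg} by at most $2\sqrt{n\e}$. The new potential is convex and smooth. Its derivatives of each order $\geq2$ are bounded, because they are expressed by cumulants of measures which are more log-concave than the added Gaussian. Letting $\e\to0$ at the end, we may assume that $\phi$ has these properties.

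\emph{An inequality for vector fields.} Write $\mathsf H=\Hess\phi\geq0$, and use the Hilbert-Schmidt norm on matrices. Let $v$ be a smooth vector field, bounded together with its derivatives, and put $b=\nabla\phi\cdot v-\operatorname{div}v$. Integration by parts gives
$$
\int b^2d\mu=\int\left(\tr((Dv)^2)+\mathsf Hv\cdot v\right)d\mu,\qquad\int v\,d\mu=\int(x-\E Z)\,b\,d\mu .
$$
The covariance of $\mu$ is at most $C_P\Id$, so $|\int v\,d\mu|^2\leq C_P\int b^2d\mu$. Adding the Poincar\'e inequality for $v$, we obtain
\begin{equation}\label{vector}
\int|v|^2d\mu\leq2C_P\int\left(|Dv|^2+\mathsf Hv\cdot v\right)d\mu .
\end{equation}

\emph{The Langevin flow.} Let $X_t(z)$ solve $dX_t=-\nabla\phi(X_t)dt+\sqrt2\,dB_t$ with $X_0=z$, and let $P_t$ be its semigroup. The Jacobian $J_t=D_zX_t$ satisfies $\dot J_t=-\mathsf H(X_t)J_t$. The symmetric matrix field $M_t(z)=\E[J_t^{\mathsf T}J_t]$ is smooth and bounded together with its spatial derivatives, locally uniformly in $t$. By the Markov property,
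$$
\partial_tM_t=(\Delta-\nabla\phi\cdot\nabla)M_t-\mathsf HM_t-M_t\mathsf H,\qquad M_0=\Id ,
$$
where $\Delta$ is here the Laplacian. Applying \eqref{vector} to the columns of $M_t$ gives
$$
\frac d{dt}\int|M_t|^2d\mu=-2\int|\nabla M_t|^2d\mu-4\int\tr(M_t\mathsf HM_t)\,d\mu\leq-\frac1{C_P}\int|M_t|^2d\mu .
$$
Hence $\int\E|J_t|^2d\mu=\int\tr M_t\,d\mu\leq ne^{-t/(2C_P)}$.

Take $Z'$ of law $\mu$, with $(Z,Y)$, $Z'$ and $B$ independent. Given $Y$, the vectors $X_t(Z)$ and $X_t(Z')$ have laws $\mu_YP_t$ and $\mu$. The Poincar\'e inequality for $z\mapsto X_t(z)$, with $B$ fixed, shows that
$$
\E W_2^2(\mu_YP_t,\mu)\leq\E|X_t(Z)-X_t(Z')|^2\leq2C_P\,n\,e^{-t/(2C_P)} .
$$
Finally, let $\eta$ have a finite second moment and finite relative entropy. The squared $W_2$-speed of $t\mapsto\eta P_t$ is at most $-\frac d{dt}\KL(\eta P_t|\mu)$, see \cite{OV} and \cite[Section 11.2]{AGS}. Thus $W_2^2(\eta,\eta P_t)\leq t\,\KL(\eta|\mu)$. Taking $\eta=\mu_Y$ and using the triangle inequality proves \eqref{avg}.
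\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: smoothing.} Let $\rho_\e=e^{-V}$ be the convolution of $\rho$ with the centered Gaussian density of covariance $\e\,\Id$. Then $V$ is smooth, $\Hess V\leq\Id/\e$, $\int|\nabla V|^2\rho_\e\leq n/\e$, and $h(\rho_\e)$ is finite.

The vector $\nabla V$ is a conditional expectation of $-\nabla\rho/\rho$. By Jensen's inequality, smoothing does not increase the first integral in \eqref{deficit}. Moreover $\limsup_{\e\to0}h(\rho_\e)\leq h(\rho)$, because the first moments converge and the relative entropy with respect to the density proportional to $e^{-|x|}$ is weakly lower semicontinuous. Hence
\begin{equation}\label{limsup}
\limsup_{\e\to0}\delta_\phi(\rho_\e)\leq\delta .
\end{equation}

Let $X_\e$ have law $\rho_\e$, and let $T_\e$ be the Brenier map from $\rho_\e$ to $\mu$. For any $Z'$ of law $\mu$, Young's inequality and $h(\mu)=\int\phi\,d\mu$ give
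\begin{equation}\label{young}
\E[\nabla V(X_\e)\cdot Z']\leq\delta_\phi(\rho_\e)+n-h(\rho_\e)+h(\mu).
\end{equation}
Together with Lemma \ref{two} for $T_1=T_\e$ and $T_2=\mathrm{id}$, this shows that $\delta_\phi(\rho_\e)\geq0$. So $\delta\geq0$.

\emph{Step 2: transport in $\dR^{2n}$.} Fix $r>\delta$ and $\sigma>0$ with $\sigma^2\geq80\kappa(r)$. Take $\e$ so small that $\delta_\phi(\rho_\e)\leq r$. With $G$ standard Gaussian and independent of $X_\e$, put
$$
Z=T_\e(X_\e),\qquad S_\e=X_\e-Z,\qquad A=X_\e+\sigma G,\qquad Y=A-Z=S_\e+\sigma G .
$$
The number $I=h(Y)-h(\sigma G)$ is finite. It equals both $I(S_\e;Y)$ and $I(X_\e;Y)$, so $I(Z;Y)\leq I$. Let $\widetilde Z$ be given by Lemma \ref{dec}. Let $m$, $m_1$, $m_2$ be the laws of
$$
(X_\e,A),\qquad(Z,A)=(Z,Z+Y),\qquad(\widetilde Z,\widetilde Z+Y).
$$
All three have densities. For $m_1$ this holds because $Z$ has a density and the conditional law of $A$ given $Z$ is a Gaussian convolution. We have $h(m)=h(\rho_\e)+h(\sigma G)$ and $h(m_2)=h(\mu)+h(Y)$.

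The Brenier map from $m$ to $m_1$ is $T_1(x,x')=(T_\e(x),x')$. Let $T_2$ be the Brenier map from $m_1$ to $m_2$, and set
$$
(Z',A')=T_2(Z,A),\qquad Y'=A'-Z',\qquad\Delta=Y'-Y .
$$
Then $Z'$ has law $\mu$, and $Y'$ has the law of $Y$. The coupling of $m_1$ and $m_2$ displayed above has cost $2\E|Z-\widetilde Z|^2$. By the optimality of $T_2$,
\begin{equation}\label{Delta}
\E|\Delta|^2\leq2\,\E\left[|Z'-Z|^2+|A'-A|^2\right]\leq4\,\E|Z-\widetilde Z|^2\leq4\kappa(r)\max\{I,r\}.
\end{equation}

Up to a constant, the potential of $m$ is $U(x,x')=V(x)+|x'-x|^2/(2\sigma^2)$, whose Hessian is bounded above. We have
$$
\nabla U(X_\e,A)\cdot(Z',A')=\nabla V(X_\e)\cdot Z'+\frac{G\cdot Y'}\sigma
=\nabla V(X_\e)\cdot Z'+\frac{G\cdot S_\e}\sigma+|G|^2+\frac{G\cdot\Delta}\sigma .
$$
Each term on the right is integrable, as is $(Z',A')$, and $\E[G\cdot S_\e]=0$. Lemma \ref{two} gives
$$
2n+h(\mu)-h(\rho_\e)+I\leq\E[\nabla V(X_\e)\cdot Z']+n+\frac{\E[G\cdot\Delta]}\sigma .
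$$
By \eqref{young}, it follows that $I\leq r+\E[G\cdot\Delta]/\sigma$. We apply both parts of Lemma \ref{channel} to $S_\e/\sigma$ and $\Delta/\sigma$, and then \eqref{Delta}:
$$
I\leq r+\frac I2+\frac{20\kappa(r)}{\sigma^2}\max\{I,r\}\leq r+\frac I2+\frac14\max\{I,r\}.
$$
Therefore $I\leq4r$, and so $R(S_\e/\sigma)\leq4r$.

\emph{Step 3: passing to the limit.} Let $X$ have law $\rho$, and put $S=X-T(X)$. The laws of $(X_\e,T_\e(X_\e))$ are tight as $\e\to0$. Every limit point is a coupling of $\rho$ and $\mu$ with cyclically monotone support \cite{M95}, hence is the law of $(X,T(X))$. Thus $S_\e\to S$ in law.

The functions $a$ associated with $S_\e/\sigma$ are uniformly Lipschitz and converge pointwise to the one associated with $S/\sigma$. They therefore converge locally uniformly. Since $-\log a\geq0$, Skorokhod's representation and Fatou's lemma give
\begin{equation}\label{R}
R(S/\sigma)\leq4r\qquad\text{whenever }r>\delta\text{ and }\sigma^2\geq80\kappa(r).
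\end{equation}

Suppose that $\delta=0$, and let $S'$ be an independent copy of $S$. For $\sigma^2=80\kappa(r)$, inequality \eqref{R} implies
$$
\E\left[\sigma^2\left(1-e^{-|S-S'|^2/(8\sigma^2)}\right)\right]\leq320\,r\kappa(r).
$$
As $r$ decreases to $0$, the left-hand side does not decrease and the right-hand side tends to $0$. So $S$ is constant, and $T$ is a translation.

\emph{Step 4: construction of the mixture.} Suppose that $\delta>0$, and take $\sigma^2=80\kappa(\delta)$. Letting $r$ decrease to $\delta$ in \eqref{R} gives $R(S/\sigma)\leq4\delta$. Apply Lemma \ref{quant} to $S/\sigma$, and put $Q(x)=\sigma\,\pi((x-T(x))/\sigma)$. We obtain
$$
H(\nu)\leq34\,\delta,\qquad\E|S-Q(X)|^2\leq1280\cdot34\,\kappa(\delta)\,\delta,
$$
which proves \eqref{m1} and \eqref{m2}.

We have $I(T(X);Q(X))\leq H(\nu)\leq34\delta$. Lemma \ref{dec} provides $\widehat Z$ of law $\mu$, independent of $Q(X)$, with $\E|T(X)-\widehat Z|^2\leq34\,\kappa(\delta)\delta$. The vector $Q(X)+\widehat Z$ has law $\nu*\mu$, and $X=S+T(X)$. Hence
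$$
W_2^2(\rho,\nu*\mu)\leq34\,(\sqrt{1280}+1)^2\,\kappa(\delta)\,\delta\leq46000\,\kappa(\delta)\,\delta .\qedhere
$$
\end{proof}

\subsection{Remarks and examples}

We first restate the theorem as a strengthening of \eqref{gentil}. Let $\Theta(s)=s/\log(e+n/s)$, with $\Theta(0)=0$.

\begin{ecor}\label{rem}
Let $\phi$ be as in \eqref{gentil}. Let $g$ be $\mathcal C^1$ with $\int e^gd\mu=1$, and assume that $g$, $\phi$ and the three terms in braces in \eqref{gentil} belong to $L^1(e^g\mu)$. Then
\begin{multline*}
\Ent_\mu(e^g)+\frac1c\inf_\nu\Big\{H(\nu)+\Theta\Big(\frac{W_2^2(e^g\mu,\nu*\mu)}{C_P}\Big)\Big\}\\
\leq\int\left\{x\cdot\nabla g-\phi^*(\nabla\phi)+\phi^*(\nabla\phi-\nabla g)\right\}e^g\,d\mu ,
\end{multline*}
where the infimum runs over discrete probability measures. If $C_T<\infty$, the term containing $\Theta$ can be replaced by $W_2^2(e^g\mu,\nu*\mu)/C_T$.
\end{ecor}

\begin{proof}
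Both $\phi$ and $\phi^*$ grow at least linearly, so $\rho=e^{g-\phi}$ satisfies the assumptions of Theorem \ref{main}. The case $\delta=0$ and the last assertion are immediate.

Let $\delta>0$ and $s=W_2^2(\rho,\nu*\mu)/C_P$, with $\nu$ given by the theorem. We must show that $\Theta(s)\leq c\delta$, which is clear if $y=s/\delta\leq1$. Otherwise \eqref{m3} gives, with $b=368000$,
$$
y\leq b\log(e+yn/s)\leq b\log y+b\log(e+n/s).
$$
Since $b\log y\leq y/2+b\log(2b)$, we get $y\leq c\log(e+n/s)$.
\end{proof}

\begin{erem}\label{weak}
The regularity of $\rho$ entered the proof only through \eqref{limsup}. The theorem therefore holds for any probability density $\rho$ with finite first moment and any real number $\delta$ satisfying \eqref{limsup}.
\end{erem}

\begin{erem}\label{kls}
If $\Hess\phi\geq\lambda\,\Id$ with $\lambda>0$, then $C_T\leq2/\lambda$ \cite{OV}. Two recent preprints, which our proofs do not use, identify the constants in general.

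By the solution of the Kannan-Lov\'asz-Simonovits conjecture presented in \cite{BKL}, we have $C_P\leq c\,\|\mathrm{Cov}(\mu)\|_{op}$. So \eqref{m3} reads $W_2^2(\rho,\nu*\mu)\leq c\,\delta\log(e+n/\delta)$ for every isotropic log-concave $\mu$.

According to \cite{OAI}, a centered log-concave measure whose linear marginals are subgaussian with parameter $\alpha$ has logarithmic Sobolev constant at most $c\alpha^2$. By \cite{OV}, the bound then becomes $c\,\alpha^2\delta$.
\end{erem}

\begin{exe}
The linear dependence on $\delta$ cannot be improved, either in \eqref{m1} or in the dimension-free form of \eqref{m3}.
\begin{itemize}
\item Let $\phi$ be any potential as in \eqref{gentil}. Let $\eta$ be a finitely supported probability measure, and let $\eta_\lambda$ be its dilate by $\lambda$. The first integral in \eqref{deficit} is convex in $\rho$ and translation invariant, and $h(\eta_\lambda*\mu)\leq h(\mu)+H(\eta)$. Hence $\delta_\phi(\eta_\lambda*\mu)\leq H(\eta)$, as in \cite[Proposition 5]{ELS} for the Gaussian measure.

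Suppose that $W_2(\eta_\lambda*\mu,\nu_\lambda*\mu)$ stays bounded as $\lambda\to\infty$. Then the dilates of $\nu_\lambda$ by $1/\lambda$ converge weakly to $\eta$, so $\liminf H(\nu_\lambda)\geq H(\eta)$. Mixtures are thus needed for every such $\phi$, and $34$ cannot be replaced by a number less than $1$.
\item Let $\mu=\gamma$, and let $\rho$ be its dilate by $1-t$, where $0<t<1$. The deficit is equivalent to $nt^2$ as $t\to0$. A comparison of variances gives $W_2^2(\rho,\nu*\gamma)\geq nt^2$ for every $\nu$.
\end{itemize}
\end{exe}

\section{Application to the Euclidean logarithmic Sobolev inequality}

Let $q>1$ and $1/p+1/q=1$. Let $C:\dR^n\to\dR$ be convex, $q$-homogeneous and positive away from $0$. Put $\mathcal L=\int e^{-C}dx$ and $\mu=e^{-C}dx/\mathcal L$. The optimal $L^p$ Euclidean inequality \cite[Corollary 3.2]{Gen} says that
$$
\delta^C(\rho)=\frac np\log\Big(\frac{p}{ne^{p-1}\mathcal L^{p/n}}\int C^*\Big(-\frac{\nabla\rho}\rho\Big)\rho\,dx\Big)-\int\rho\log\rho\,dx
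$$
is nonnegative. This quantity is invariant under dilations of $\rho$, so the normalization below is no restriction.

\begin{ecor}\label{lp}
Let $\rho\in W^{1,1}(\dR^n)$ be a probability density with finite first moment, dilated so that $\int C^*(-\nabla\rho/\rho)\rho\,dx=n/p$. Suppose that $\delta=\delta^C(\rho)>0$. Then there is a discrete probability measure $\nu$ with
$$
H(\nu)\leq34\,\delta,\qquad W_2^2(\rho,\nu*\mu)\leq c\,C_P\,\delta\log(e+n/\delta).
$$
If $C(x)=|x|^q/q$ and $1<p\leq2$, then also $W_2^2(\rho,\nu*\mu)\leq c\,n^{2/q-1}\,\delta$.
\end{ecor}

The factor $n^{2/q-1}$ only fixes the unit of length: it is the order of the variance of one coordinate under $\mu$.

\begin{proof}
For $\phi=C+\log\mathcal L$, the normalization gives
$$
\delta^C(\rho)=n/p-n-\log\mathcal L+h(\rho)=\delta_\phi(\rho).
$$
So Theorem \ref{main} applies, and it remains to check that $C_T\leq c\,n^{2/q-1}$ when $C=|x|^q/q$ and $q\geq2$. This is known in a stronger, isoperimetric form \cite{Hue}. We give a short proof.

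Let $Z$ and $G$ have laws $\mu$ and $\gamma$, and let $x\mapsto u(|x|)x/|x|$ be the increasing radial map from $\gamma$ to $\mu$. Suppose that $u(r_1)/r_1<\lambda<u(r_2)/r_2$ for some $r_1<r_2$. The distribution function of $|Z|$ minus that of $\lambda|G|$ is then positive at $\lambda r_1$ and negative at $\lambda r_2$. It vanishes at $0$ and at infinity, so the difference of the densities takes the signs $+,-,+$ in this order. This is impossible, since the logarithm of their ratio at $t$ is a concave function of $t^2$.

Thus $u(r)/r$ is nonincreasing, and $u'(r)\leq u(r)/r\leq u'(0)=\mathcal L^{1/n}/\sqrt{2\pi}$. The radial map is therefore $u'(0)$-Lipschitz, and Talagrand's inequality for $\gamma$ gives $C_T\leq\mathcal L^{2/n}/\pi$. Finally $\mathcal L=|B_2^n|\,q^{n/q}\,\Gamma(1+n/q)$, where $B_2^n$ is the unit ball. Hence $\mathcal L^{1/n}\leq\sqrt{2\pi e/n}\,(q+n)^{1/q}\leq c\,n^{1/q-1/2}$.
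\end{proof}

\section{Application to the isoperimetric inequality for large deficit}

Let $K$ be a convex body with support function $h_K$. For a set $E$ of finite perimeter, with outer normal $\mathbf n_E$, put $P_K(E)=\int_{\partial^*E}h_K(\mathbf n_E)\,d\mathcal H^{n-1}$. If $|E|=|K|$, the anisotropic isoperimetric inequality says that
$$
P_K(E)=(1+\beta)\,n|K|\qquad\text{with }\beta\geq0 .
$$
Figalli, Maggi and Pratelli \cite{FMP} bound the relative symmetric difference between $E$ and a translate of $K$ by a dimensional constant times $\sqrt\beta$. A single translate cannot describe $E$ once $\beta$ is much larger than $1/n$, since a union of $N$ distant copies of $N^{-1/n}K$ has $1+\beta=N^{1/n}$. The next statement covers this range too. We write $\lambda_E$ for the uniform probability measure on $E$.

\begin{ecor}
Let $E$ be a bounded set of finite perimeter with $|E|=|K|$ and $\beta>0$. Let $C_P$ be the Poincar\'e constant of $\lambda_K$. There is a discrete probability measure $\nu$ such that
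$$
H(\nu)\leq34\,n\beta,\qquad W_2^2(\lambda_E,\nu*\lambda_K)\leq c\,C_P\,n\,\beta\log(e+1/\beta).
$$
The last bound can be replaced by $c\beta$ if $K$ is the unit Euclidean ball, and by $c\,n\beta$ if $K=[-\frac12,\frac12]^n$.
\end{ecor}

\begin{proof}
Take $\phi=\log|K|$ on $K$ and $\phi=+\infty$ elsewhere, so that $\phi^*=h_K-\log|K|$. Let $\rho=\mathbf 1_E/|E|$. The field $-\nabla\rho_\e$ is the Gaussian convolution of the measure $\mathbf n_E\,\mathcal H^{n-1}/|E|$ on $\partial^*E$. Since $h_K$ is sublinear, $\int h_K(-\nabla\rho_\e)\,dx\leq P_K(E)/|E|$. As in Step 1, $\limsup h(\rho_\e)\leq\log|E|$. Hence \eqref{limsup} holds with $\delta=n\beta$, and Remark \ref{weak} applies.

For the ball, the radial argument in the proof of Corollary \ref{lp} gives $C_T\leq|B_2^n|^{2/n}/\pi\leq2e/n$. The uniform measure on the cube is the image of $\gamma$ under a $(2\pi)^{-1/2}$-Lipschitz map, so in this case $C_T\leq1/\pi$.
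\end{proof}

\begin{exe}
Let $n$ be even and $K=[-\frac12,\frac12]^n$. For $t>0$, let $E$ be the box with $n/2$ sides of length $e^t$ and $n/2$ sides of length $e^{-t}$. Then $\beta=\cosh t-1$. Comparing variances along the short sides gives
$$
W_2^2(\lambda_E,\nu*\lambda_K)\geq\frac n{24}(1-e^{-t})^2
$$
for every $\nu$. The order $n\beta$ is therefore optimal for the cube, in all even dimensions and for all $0<\beta\leq1$.
\end{exe}

\end{document}
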